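# The Optimal Gap Between the Abstract Identification Dimension and the Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Castro and Guijarro proved that a class $C$ of Boolean functions on $n$ variables can be learned with $O(d\log\|C\|)$ queries under any protocol for which its abstract identification dimension is $d$. We replace $\log\|C\|$, for all protocols, by a quantity that is never larger, up to a constant, and can be quadratically smaller. In particular, $O(d\,(L\log c+n))$ queries suffice for a class of Littlestone dimension $L$ and certificate size $c$. This is optimal in the four parameters together, whereas the earlier bound can be of order $dLn$. The proof uses a new notion, the branching dimension, which gives exactly the best possible bound for each class and each $d\ge2$. We also save a factor $\log d$ for every protocol with the enforcing answers property. For intersection-closed classes the product becomes a sum: the worst case for $k$-CNF formulas is $\Theta(n^k+dn)$ queries, where the earlier bound is of order $dn^k$.

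## 1 Introduction

In Angluin's model of exact learning [1], a learner identifies an unknown member of a class $C$ by questioning a teacher. The number of questions needed depends both on the class and on the protocol, that is, on the queries and answers that are allowed. This paper studies how well that number can be bounded by combinatorial parameters when the protocol is arbitrary. Computation time is not counted.

The first bounds treated one protocol at a time. They used the extended teaching dimension for membership queries [16, 12], the certificate size for membership and equivalence queries [13, 12], and the strong consistency dimension for equivalence queries [5]. Balcázar, Castro and Guijarro [3] recognized these three notions as instances of one, the abstract identification dimension. Their main theorem says that, if this dimension is $d\geq 2$, then the number of queries needed under the protocol $P$ satisfies
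$$d\ \le\ \mathrm{LC}(C,P)\ \le\ d\,\lceil\ln\|C\|\rceil. \tag{1}$$
For $d=1$ the logarithm must be taken to base 2. Later extensions to other kinds of queries and goals [4, 9] keep the factor $\log\|C\|$, and we know of no better bound valid for all protocols.

More is known for particular protocols. Let $L$ be the Littlestone dimension [15] of the class. For membership queries, Moshkov [16] saves a factor $\log d$ (see also [12, 7]). For membership and equivalence queries, Chase and Freitag [8] obtain $O(dL)$. For equivalence queries, Hanneke, Livni and Moran [11] obtain $O(dL\log d)$. None of these bounds extends to arbitrary protocols: Corollary 4 gives classes with $L=1$ that need $\Omega(d\log(\|C\|/d))$ queries.

Our main result, Theorem 7, improves (1) for all protocols:
$$\mathrm{LC}(C,P)=O\big(d\,(\mathrm{gc}(C)+\log\mathrm{sep}(C))\big). \tag{2}$$
Here $\mathrm{gc}(C)$ is the number of proper equivalence queries and yes/no questions needed to learn $C$, and $\mathrm{sep}(C)$ is the number of assignments needed to tell its members apart. These two parameters depend only on the class, and $P$ need not offer any of those queries. Each term of the sum is at most $\lceil\log\|C\|\rceil$. If $C$ has certificates of size $c\ge2$, then (2) gives
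$$\mathrm{LC}(C,P)=O\big(d\,(L\log c+n)\big).$$
Theorem 8 supplies a matching lower bound. For some classes (2) lowers the gap $\log\|C\|$ to $O(\sqrt{\log\|C\|})$, and Theorem 9 shows that no class admits a gap of smaller order under all protocols.

These results rest on an exact formula, proved in Section 3. For each class, the largest learning complexity under a protocol of dimension at most $d$ is the height of the tallest tree of a certain kind. The formula also yields the exact form of (1) as a function of $d$ and $\|C\|$. Section 4 proves (2) and its optimality. Section 5 extends Moshkov's saving to all protocols with the enforcing answers property of [3]. Section 6 applies the results to $k$-CNF formulas and to unions of affine subspaces.

## 2 Notation and the abstract setting

We follow the setting of [3]. The set of Boolean functions on $\{0,1\}^n$ is $B_n$, the cardinality of $X$ is $\|X\|$, and $\log$ is to base 2. An *example* is a pair $(x,b)\in\{0,1\}^n\times\{0,1\}$. It *contradicts* $f$ if $f(x)\ne b$. For a set $s$ of examples we write $s\sqsubseteq f$, and say that $f$ is *consistent* with $s$, if no example in $s$ contradicts $f$. A *sample* is a set of examples consistent with some function. A total function is itself regarded as a sample.

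Throughout, $C\subseteq B_n$ has at least two members. For $V\subseteq C$ let $V[s]=\{f\in V\mid s\sqsubseteq f\}$. For a single example $e=(x,b)$ we write $V[e]$ or $V[x,b]$. A *version space* is a set of the form $C[s]$, possibly empty.

### 2.1 Protocols and learning complexity

A *protocol* with query set $Q$ is a set $P$ of triples $\langle q,f,a\rangle$, with $q\in Q$, $f\in B_n$ and $a\sqsubseteq f$, that satisfies two conditions.

1. **Completeness.** Every pair $q\in Q$, $f\in B_n$ occurs in some triple.
2. **Fair play.** If $\langle q,f,a\rangle\in P$ and $a\sqsubseteq g\in B_n$, then $\langle q,g,a\rangle\in P$.

An *answering scheme* is a complete subset $T\subseteq P$. Put $T^f(q)=\{a\mid\langle q,f,a\rangle\in T\}$ and $T^f=\bigcup_qT^f(q)$. The *abstract identification dimension* $\mathrm{AIdim}(C,P)$ is the least $d$ with the following property: for every $f\in B_n$ and every answering scheme $T$, there are at most $d$ samples in $T^f$ such that at most one member of $C$ is consistent with all of them. It is $\infty$ if there is no such $d$.

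When the target is $f$, the teacher may reply to $q$ with any element of $P^f(q)$. The *learning complexity* $\mathrm{LC}(V,P)$ is the least number of queries with which a deterministic learner can always narrow $V$ down to the target. It is monotone in $V$, and it is at least 1 exactly when $\|V\|\ge2$.

Let $A(q)=\bigcup_fP^f(q)$. By fair play, an answer in $A(q)$ is legal for every target consistent with it. Hence, for $\|V\|\ge2$ and $t\ge1$,
$$\mathrm{LC}(V,P)\ge t+1\iff(\forall q\in Q)(\exists a\in A(q))\ \ \mathrm{LC}(V[a],P)\ge t. \tag{3}$$

### 2.2 Parameters of a class

The *Littlestone dimension* $\mathrm{Ldim}(W)$ is $-1$ for $W=\emptyset$ and $0$ for $\|W\|=1$. Otherwise it is the maximum of $1+\min_b\mathrm{Ldim}(W[x,b])$ over the assignments $x$ on which members of $W$ differ. At each $x$, at most one label preserves the dimension. So every nonempty $W$ has a function $f_W\in B_n$ such that
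$$\mathrm{Ldim}(W[e])<\mathrm{Ldim}(W)\quad\text{for every example $e$ contradicting } f_W. \tag{4}$$
This is Littlestone's standard optimal predictor [15].

The *certificate size* $\mathrm{cdim}(C)$ is the least $c$ such that every $f\in B_n-C$ has a sample $s\sqsubseteq f$ with $\|s\|\le c$ and $C[s]=\emptyset$. The *extended teaching dimension* $\mathrm{etdim}(C)$ is the least $\tau$ such that every $f\in B_n$ has a sample $s\sqsubseteq f$ with $\|s\|\le\tau$ and $\|C[s]\|\le1$.

The *separation number* $\mathrm{sep}(C)$ is the least size of a set of assignments on which the members of $C$ are pairwise distinct. Adding one distinguishing assignment at a time shows that $\mathrm{sep}(C)\le\min\{2^n,\|C\|-1\}$.

Finally, consider a learner who knows that the target lies in a nonempty $W\subseteq C$ and who has two kinds of query. It may ask any yes/no question about the target. It may also guess a function $g\in C$, and then it receives either confirmation or an example of the target contradicting $g$. The *guessing complexity* $\mathrm{gc}(W)$ is the least number of such queries that always narrows $W$ down to the target. It is monotone in $W$. This is the proper version of a model studied by Auer and Long [2].

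## 3 The branching dimension

Let $d\ge2$. A *$d$-tree* for $C$ is a rooted tree, with all leaves on the same level, whose nodes are labelled by version spaces so that:

1. every node has at least two members and is contained in its parent;
2. every inner node has at most $d$ children, and at most one function belongs to all of them.

Its *height* is the number of nodes on a path from the root to a leaf. The *branching dimension* $\mathrm{Bdim}_d(C)$ is the largest height of a $d$-tree for $C$. Deleting bottom levels of a $d$-tree leaves a $d$-tree.

These trees generalize Littlestone's mistake trees. Trees that branch on sets of labels with empty intersection appear in online learning with set-valued feedback [17].

The definition mentions no protocol, yet it captures exactly what a bound on $\mathrm{AIdim}$ implies about the number of queries.

**Theorem 1** *For any $C\subseteq B_n$ and $d\ge2$,*
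$$\max\{\mathrm{LC}(C,P)\mid \mathrm{AIdim}(C,P)\le d\}=\mathrm{Bdim}_d(C).$$

**Proof** Let $\mathrm{AIdim}(C,P)\le d$. We show by induction on $t\ge1$ that a version space $V$ with $\mathrm{LC}(V,P)\ge t$ is the root of a $d$-tree of height $t$. For $t=1$ a single node will do.

Suppose $\mathrm{LC}(V,P)\ge t+1$. By (3), choose for each $q$ an answer $a_q\in A(q)$ with $\mathrm{LC}(V[a_q],P)\ge t$. We find a set $S$ of at most $d$ of these answers with which at most one member of $C$ is consistent. If two of the answers label some assignment differently, take those two. Otherwise some $f\in B_n$ is consistent with all the $a_q$. For this $f$, delete from $P$ the triples $\langle q,f,a\rangle$ with $a\ne a_q$. By fair play the result is an answering scheme, and the definition of $\mathrm{AIdim}$ supplies $S$. In both cases $S\neq\emptyset$, because $\|C\|\ge2$. Make the sets $V[a]$, $a\in S$, the children of $V$, and apply the induction hypothesis to them. Thus $\mathrm{LC}(C,P)\le\mathrm{Bdim}_d(C)$.

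To attain the bound, call a set $G$ of samples *ambiguous* if, for any choice of at most $d$ of its members, at least two functions of $C$ are consistent with all those chosen. Take the ambiguous sets as queries, and let
$$P^*=\{\langle G,f,a\rangle\mid G\text{ ambiguous},\ f\in B_n,\ a\sqsubseteq f,\ a\notin G\}.$$
Fair play is immediate. Completeness holds because a total function belongs to no ambiguous set, so $a=f$ is always legal.

Let $T$ be an answering scheme for $P^*$ and let $f\in B_n$. If $G=T^f$ were ambiguous, then $T^f(G)$ would be a nonempty set both contained in $G$ and disjoint from it. So no $T^f$ is ambiguous, which means that $\mathrm{AIdim}(C,P^*)\le d$.

Finally, let $V$ be an inner node of a $d$-tree, with children $C[s_1],\dots,C[s_k]$. No ambiguous set contains all the $s_i$. Hence every query has some $s_i$ as an answer, and $V[s_i]=C[s_i]$. By (3) and induction, the root $V$ of a $d$-tree of height $t$ satisfies $\mathrm{LC}(V,P^*)\ge t$. Monotonicity gives $\mathrm{LC}(C,P^*)\ge\mathrm{Bdim}_d(C)$. □

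Our first estimates of the branching dimension use the function
$$\varphi_d(0)=0,\qquad\varphi_d(u)=1+\varphi_d\big(u-\lceil u/d\rceil\big)\quad(u\ge1).$$
It is nondecreasing, since $u-\lceil u/d\rceil$ is. Also, $\varphi_2(u)=\lceil\log(u+1)\rceil$.

**Lemma 2** *For $u\ge1$,*
$$(d-1)\ln\Big(1+\frac u{d-1}\Big)\le\varphi_d(u)\le1+d\ln u.$$
*If $u\ge d$, then also $\varphi_d(u)\le d+d\ln(u/d)$.*

**Proof** Consider a step from $u$ to $u'=u-\lceil u/d\rceil$. We have $u'+d-1\ge(1-1/d)(u+d-1)$. Together with $\ln\frac d{d-1}\le\frac1{d-1}$, this gives the lower bound. Next, $u'\le e^{-1/d}u$, and the value is still at least 1 after $\varphi_d(u)-1$ steps. This gives the first upper bound. For the second, each step lowers $\int_0^u\min\{1,d/y\}\,\mathrm{d}y$ by at least 1. □

**Theorem 3** *For any $C\subseteq B_n$ and $d\ge2$,*
$$\max\{\mathrm{Ldim}(C),\ \varphi_d(\mathrm{etdim}(C))\}\le\mathrm{Bdim}_d(C)\le\varphi_d(\|C\|-1).$$

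**Proof** The upper bound uses the count in Lemma 2 of [3]. At an inner node $V$, all members but at most one are missing from some child. So some child misses at least $\lceil(\|V\|-1)/d\rceil$ members, and the bound follows by induction on the height.

A version space $V$ of Littlestone dimension at least $t\ge2$ splits into disjoint version spaces $V[x,0]$ and $V[x,1]$ of dimension at least $t-1$. A version space of dimension at least 1 has at least two members. This gives a $d$-tree of height $\mathrm{Ldim}(C)$.

For the remaining bound, take a function attaining $\mathrm{etdim}(C)$ and a smallest sample $s$ of it with $\|C[s]\|\le1$. For nonempty $U\subseteq s$, the version space $V_U=C[s-U]$ has at least two members. We claim that it is the root of a $d$-tree of height $\varphi_d(\|U\|)$. This is clear for $\|U\|=1$. Otherwise, partition $U$ into at most $d$ parts $U_i$ of size at most $\lceil\|U\|/d\rceil<\|U\|$. The sets $V_{U-U_i}$ lie in $V_U$ and have intersection $C[s]$. Take them as children, apply induction, and cut their trees to the common height $\varphi_d(\|U\|)-1$. The case $U=s$ finishes the proof. □

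By Lemma 2, $\varphi_d(\|C\|-1)\le\lceil d\ln\|C\|\rceil$, so Theorem 1 is at least as strong as (1) for every class. It also gives the exact form of (1). A *singleton* is a function that takes the value 1 on exactly one assignment.

**Corollary 4** *Let $d\ge2$ and $2\le N\le2^n$. The largest value of $\mathrm{LC}(C,P)$ with $\|C\|=N$ and $\mathrm{AIdim}(C,P)\le d$ is exactly $\varphi_d(N-1)$. It is attained by a class of Littlestone dimension 1.*

**Proof** A class of $N$ singletons has Littlestone dimension 1, and the zero function shows that its extended teaching dimension is at least $N-1$. Apply Theorems 1 and 3. □

## 4 Replacing the size of the class

By Corollary 4, no function of $\mathrm{AIdim}$ and $\mathrm{Ldim}$ alone bounds the number of queries. We use the guessing complexity instead, and begin by comparing it with more familiar parameters.

**Lemma 5** *Let $c\ge\max\{2,\mathrm{cdim}(C)\}$. Then $\mathrm{gc}(C)$ is at most each of the following:*

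*(a) $\lceil\log\|C\|\rceil$;*

*(b) the number of membership and proper equivalence queries needed to learn $C$;*

*(c) $\mathrm{Ldim}(C)\lceil\log c\rceil$.*

**Proof** Part (a) is binary search. Part (b) holds because a membership query is a yes/no question.

For (c) we adapt the algorithm of [8]. Let $W$ be the current set of candidates. If $f_W\in C$, guess it. Either it is the target or, by (4), the Littlestone dimension drops. If $f_W\notin C$, take $s\sqsubseteq f_W$ with $\|s\|\le c$ and $C[s]=\emptyset$. Some example in $s$ contradicts the target, and $\lceil\log c\rceil$ yes/no questions find the first such example. Again the dimension drops by (4). □

The proof of (1) measures a set of candidates by its cardinality. We use a weight that can be much smaller. For $V\subseteq C$ define
$$w(V)=\min\sum_j3^{\mathrm{gc}(W_j)},$$
where the minimum is over all ways of writing $V$ as a union of nonempty sets $W_j$. Thus $w(\emptyset)=0$, and $1\le w(V)\le3^{\mathrm{gc}(C)}$ for nonempty $V$. Exponential weights on copies of a learner, or on subclasses, are used in [2, 11]. The next lemma shows that our weight obeys a union bound against samples of *any* size. Answers in an abstract protocol can be arbitrarily large, so this is the property we need.

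**Lemma 6** *Let $V\subseteq C$, and let $K_1,\dots,K_k\subseteq V$ be version spaces with empty intersection. Then*
$$\sum_{i=1}^kw(K_i)\le\Big(k-\frac23\Big)\,w(V).$$

**Proof** Fix a cover of $V$ attaining $w(V)$, and let $W$ be one of its sets. We claim that there is $g\in C$ such that, for every example $e$ contradicting $g$, either $W[e]=\emptyset$ or $\mathrm{gc}(W[e])<\mathrm{gc}(W)$.

If $\|W\|=1$, let $g$ be its member. Otherwise, consider the first query of an optimal strategy for $W$. A yes/no question would split $W$ into at most two nonempty sets of smaller guessing complexity. Their total cost would be at most $\frac23\,3^{\mathrm{gc}(W)}$, against the optimality of the cover. So the first query is a guess $g\in C$. Any $e$ that contradicts $g$ and has $W[e]\ne\emptyset$ is a possible reply to it. This proves the claim.

Since the $K_i$ have empty intersection, $g\notin K_i$ for some $i$. Write $K_i=C[s]$. Because $g\in C$, some $e\in s$ contradicts $g$, and $W\cap K_i\subseteq W[e]$. Therefore $W\cap K_i$ is empty or costs at most $\frac13\,3^{\mathrm{gc}(W)}$. For each other index $i'$, the set $W\cap K_{i'}$ is empty or costs at most $3^{\mathrm{gc}(W)}$, by monotonicity. So the nonempty sets among $W\cap K_1,\dots,W\cap K_k$ cost at most $(k-\frac23)3^{\mathrm{gc}(W)}$ in total.

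As $W$ ranges over the cover of $V$, the nonempty sets $W\cap K_i$ form a cover of $K_i$. Summing over $W$ gives the lemma. □

The children of a node of a $d$-tree may share a function, so Lemma 6 does not apply to them directly. However, at each assignment there is a label that the shared function does not give, and the lemma applies to that side. To exploit this we multiply the weights of the two sides. Guillory and Bilmes [10] use a similar product for reaching one of two goals. This leads to our main result.

**Theorem 7** *For any class $C\subseteq B_n$, any protocol $P$ and any integer $d\ge\max\{2,\mathrm{AIdim}(C,P)\}$,*
$$\mathrm{AIdim}(C,P)\le\mathrm{LC}(C,P)\le\mathrm{Bdim}_d(C)\le1+\frac{3d}2\big(\mathrm{gc}(C)\ln9+\ln\mathrm{sep}(C)\big).$$
*In particular, if $\mathrm{Ldim}(C)\le L$ and $c\ge\max\{2,\mathrm{cdim}(C)\}$, then*
$$\mathrm{LC}(C,P)=O\big(d\,(L\log c+n)\big).$$

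**Proof** The first inequality is the lower bound in Theorem 3 of [3], and the second is Theorem 1. For the third, let $Z$ be a set of $\mathrm{sep}(C)$ assignments on which the members of $C$ are pairwise distinct, and put
$$\Phi(V)=\sum_{x\in Z}w(V[x,0])\;w(V[x,1]).$$
Always $\Phi(V)\le\mathrm{sep}(C)\,9^{\mathrm{gc}(C)}$. If $\|V\|\ge2$, then two members of $V$ differ at some $x\in Z$, so $\Phi(V)\ge1$.

Let $V$ be an inner node of a $d$-tree, with children $K_1,\dots,K_k$, and let $x\in Z$. The children share at most one function. So there is a label $b$ for which the version spaces $K_i[x,b]\subseteq V[x,b]$ have empty intersection. The weight $w$ is monotone, as one sees by intersecting a cover with the smaller set. Using monotonicity on the side $1-b$ and Lemma 6 on the side $b$, we get
$$\sum_{i=1}^kw(K_i[x,b])\,w(K_i[x,1-b])\le\Big(k-\frac23\Big)\,w(V[x,b])\,w(V[x,1-b]).$$
Summing over $x\in Z$ gives $\sum_i\Phi(K_i)\le(k-\frac23)\Phi(V)$. Since $k\le d$, some child satisfies
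$$\Phi(K_i)\le\Big(1-\frac2{3d}\Big)\Phi(V).$$
Follow such children from the root of a $d$-tree of height $t$ down to a leaf. The leaf has at least two members, so
$$1\le e^{-2(t-1)/(3d)}\;\mathrm{sep}(C)\;9^{\mathrm{gc}(C)}.$$
This is the required bound on $t$. The last statement follows from Lemma 5(c) and $\mathrm{sep}(C)\le2^n$. □

By Lemma 5(b), a class that can be learned with $q$ membership and proper equivalence queries can be learned with $O(d\,(q+n))$ queries under *every* protocol of dimension at most $d$.

To compare Theorem 7 with (1), divide the assignments into $L\le2^{n/2}$ blocks of nearly equal size. Let $C$ consist of the functions with at most one 1 in each block. Then $\mathrm{Ldim}(C)\le L$, $\mathrm{cdim}(C)\le2$ and $\log\|C\|=\Theta(Ln)$. So (1) gives order $dLn$, and Theorem 7 gives $O(d\,(L+n))$.

Next we show that no part of the new bound can be dropped.

**Theorem 8** *Let $d,L\ge2$ and $c\ge3$ be integers with $dLc\le2^{n/2}$. Among the classes $C\subseteq B_n$ and protocols $P$ with $\mathrm{Ldim}(C)\le L$, $\mathrm{cdim}(C)\le c$ and $\mathrm{AIdim}(C,P)\le d$, the largest value of $\mathrm{LC}(C,P)$ is $\Theta(d\,(L\log c+n))$, with absolute constants.*

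**Proof** The upper bound is Theorem 7. By Theorem 1, it suffices to give one admissible class with $\mathrm{Bdim}_d=\Omega(dn)$ and one with $\mathrm{Bdim}_d=\Omega(dL\log c)$.

The first class consists of the zero function and all singletons. Its Littlestone dimension is 1, its certificate size is 2 and its extended teaching dimension is $2^n$. Theorem 3 and Lemma 2 give $\mathrm{Bdim}_d\ge(d-1)\ln2^{n/2}$.

For the second class let $k=\lfloor d/2\rfloor$, $m=L-1$ and $r=\lfloor\log(c-1)\rfloor\ge1$. Choose $k$ disjoint sets of assignments, called *parts*. Part $j$ is the disjoint union of one assignment $y_j$ and $m$ blocks $X_{j,1},\dots,X_{j,m}$ of size $2^r$. This uses at most $dLc$ assignments. Let $C$ consist of the zero function and the indicator functions of the sets
$$\{y_j,x_1,\dots,x_m\},\qquad 1\le j\le k,\quad x_i\in X_{j,i}.$$
Every member has at most $L$ ones, so $\mathrm{Ldim}(C)\le L$. A function outside $C$ has one of the following features:

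- a 1 outside all the parts;
- two 1s in different parts, or two 1s in the same block;
- a 1 in a block of part $j$, and a 0 at $y_j$;
- a 1 at $y_j$, and only 0s on some block of part $j$.

Each feature is a certificate of size at most $2^r+1\le c$.

We now build the tree. A *state* declares each part open or closed. For each open part $j$ it also specifies sets $Z_{j,i}\subseteq X_{j,i}$ whose sizes are powers of two. The version space of the state is obtained by giving the label 0 to $y_j$ for closed $j$, and to all of $X_{j,i}-Z_{j,i}$ for open $j$. The *value* of the state is
$$\sum_{j\text{ open}}\Big(1+\sum_{i=1}^m\log\|Z_{j,i}\|\Big).$$
If the value is positive, the version space contains the zero function and at least one other function.

A state of value at least 2 receives children as follows. For each open $j$, if some $Z_{j,i}$ has more than one element, cut one such set into halves and create two children, one keeping each half. Otherwise create one child in which $j$ is closed. There are at most $2k\le d$ children, and each has value exactly one less than its parent. Every nonzero function of the parent is missing from some child, so the children share only the zero function.

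Starting with all parts open and $Z_{j,i}=X_{j,i}$, we obtain a $d$-tree of height $k(1+mr)=\Omega(dL\log c)$. □

We close the section by determining how far the factor $\log\|C\|$ can fall for a single class.

**Theorem 9** *Every class $C$ has a protocol $P$ with $\mathrm{AIdim}(C,P)\le2$ and $\mathrm{LC}(C,P)\ge\sqrt{\log\|C\|}$. On the other hand, the class $C$ of functions with at most $n$ ones satisfies, for every protocol $P$,*
$$\mathrm{LC}(C,P)=O\big(\mathrm{AIdim}(C,P)\sqrt{\log\|C\|}\big).$$

**Proof** Let $\tau=\mathrm{etdim}(C)$. By a recursion like the one in Theorem 2.6 of [8], every $W\subseteq C$ with $\mathrm{Ldim}(W)\le\ell$ has at most $(\tau+1)^\ell$ members. This is clear for $\ell=0$. For $\ell\ge1$ and $W\neq\emptyset$, take $s\sqsubseteq f_W$ with $\|s\|\le\tau$ and $\|C[s]\|\le1$. All members of $W$ but at most one disagree with an example of $s$. So (4) and induction give $\|W\|\le1+\tau(\tau+1)^{\ell-1}\le(\tau+1)^\ell$. By Theorem 3,
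$$\log\|C\|\le\mathrm{Ldim}(C)\,\varphi_2(\tau)\le\mathrm{Bdim}_2(C)^2,$$
and Theorem 1 supplies the protocol.

For the functions with at most $n$ ones, always guessing the indicator of the positive examples seen so far shows that $\mathrm{gc}(C)\le n$. Also $\log\mathrm{sep}(C)\le n$, while $\log\|C\|\ge\log\binom{2^n}{n}\ge n(n-\log n)$. Apply Theorem 7. □

## 5 Enforcing answers

A protocol has the *enforcing answers property* [3] if for each $\langle q,f,a\rangle\in P$ there is a query $q'$ with $P^f(q')=\{a\}$. For these protocols, (1) can be improved without using any further parameter of the class.

For membership queries, Moshkov proved the bound $d+\frac d{\log d}\log\|C\|$ and showed that its order is optimal [16, 12, 7]. We use his greedy ordering of a certificate. The new difficulty is that a teacher who does not give the expected answer need not contradict it. We choose the query so that such a reply halves the version space.

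**Theorem 10** *If $P$ has the enforcing answers property and $d\ge\max\{4,\mathrm{AIdim}(C,P)\}$ is an integer, then*
$$\mathrm{LC}(C,P)\le d+\Big(1+\frac d{\log d}\Big)\log\|C\|.$$

**Proof** Let $V$ denote the current version space. We first describe how to *test* an answer $a$ that occurs in $P$. Let $g\in B_n$ agree with $a$ where $a$ is defined, and with a majority vote of $V$ elsewhere. By fair play and the enforcing property, some query $q$ has $P^g(q)=\{a\}$. Ask $q$. There are three possible outcomes.

- *Confirmation.* The reply is consistent with $g$. By fair play it equals $a$.
- *Refutation.* The reply gives the opposite label to an assignment of $a$. The new version space lies in $V-V[a]$.
- *Halving.* Otherwise the reply contradicts the majority vote, so at most half of $V$ survives.

Over the whole run there are at most $\log\|C\|$ halvings. It remains to count the other two outcomes.

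The learner works in phases and stops as soon as $\|V\|=1$. Let $V_0$ be the version space at the start of a phase, and let $f$ be its majority vote. Since $P$ is itself an answering scheme, there is $S\subseteq P^f$ with $\|S\|\le d$ such that at most one member of $C$ is consistent with all of $S$. The learner repeatedly tests an $a\in S$ that maximizes $\|V-V[a]\|$. A refutation ends the phase. The maximum is positive while $\|V\|\ge2$, so a confirmed answer is not tested again. Hence a phase has at most $d$ confirmations and refutations together.

Suppose that a phase has $j-1$ confirmations and ends with a refutation. Let $E_1,\dots,E_j$ be the sets $V-V[a]$ at these $j$ tests. They are disjoint subsets of $V_0$. At the $i$th of these tests, the finally refuted answer was available and would have removed a superset of $E_j$. So $\|E_i\|\ge\|E_j\|$, and therefore $\|E_j\|\le\|V_0\|/j$. The new version space lies in $E_j$. It also has at most $\|V_0\|/2$ members, because the refutation contradicts $f$.

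Thus the phase divides the size of the version space by at least $\max\{j,2\}$. For $1\le j\le d$ and $d\ge4$ we have
$$j\le\frac d{\log d}\,\log\max\{j,2\}.$$
The phases that end in a refutation therefore contribute at most $\frac d{\log d}\log\|C\|$ confirmations and refutations. Only the last phase can end otherwise, and it contributes at most $d$. □

By Corollary 4, the saving of a factor $\log d$ is impossible for arbitrary protocols.

## 6 Applications

We apply the results to two families of classes. In both, the bounds hold under every protocol.

### 6.1 Intersection-closed classes and $k$-CNF formulas

A class is *intersection-closed* if it contains $f\wedge g$ whenever it contains $f$ and $g$. An example is the class of all conjunctions formed from a fixed set of $M$ predicates. For membership queries, the dual classes of disjunctions are studied in [6, 7], with bounds in the form of a product. The branching dimension gives a sum. As in the closure algorithm [14], we follow the least consistent function.

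**Theorem 11** *Let $C\subseteq B_n$ be intersection-closed, and suppose that every chain $f_0<f_1<\dots<f_h$ in $C$, in the pointwise order, has $h\le H$. For any protocol $P$ and any integer $d\ge\max\{2,\mathrm{AIdim}(C,P)\}$,*
$$\mathrm{LC}(C,P)\le H+\varphi_d(2^n)\le H+1+dn\ln2.$$

**Proof** A nonempty version space $V$ is closed under conjunction, so it has a least member $m_V$. Let $U(V)$ be the set of assignments on which members of $V$ differ. Along a path of a $d$-tree, $m_V$ can only increase. The set $U(V)$ can only shrink, and it is never empty.

We claim that every inner node $V$ has a child $K$ with
$$m_K>m_V\qquad\text{or}\qquad\|U(K)\|\le\|U(V)\|-\lceil\|U(V)\|/d\rceil.$$
Suppose that all children have least member $m_V$. Then $m_V$ is their only common function. For $x\in U(V)$, let $g_x$ be the least member of $V[x,1]$. Since $m_V(x)=0$, we have $g_x\ne m_V$, so $g_x$ is missing from some child $K$.

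If some $f\in K$ had $f(x)=1$, then $m_V\le g_x\le f$. Any sample consistent with both $m_V$ and $f$ would then be consistent with $g_x$, giving $g_x\in K$. Hence $x\notin U(K)$. Thus each element of $U(V)$ is lost in one of at most $d$ children, and the claim follows.

Follow such children from the root to a leaf. There are at most $H$ steps of the first kind and fewer than $\varphi_d(2^n)$ of the second. So $\mathrm{Bdim}_d(C)\le H+\varphi_d(2^n)$. Apply Theorem 1 and Lemma 2. □

For conjunctions of $M$ predicates we may take $H=M$. Indeed, each member is the conjunction of all the predicates that it implies, so a strictly larger member implies strictly fewer of them.

**Corollary 12** *Fix $k\ge1$, let $C$ be the class of $k$-CNF formulas on $n$ variables, and let $2\le d\le2^{n/2}$. The largest value of $\mathrm{LC}(C,P)$ over the protocols with $\mathrm{AIdim}(C,P)\le d$ is $\Theta(n^k+dn)$.*

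**Proof** There are $O(n^k)$ clauses with at most $k$ literals, so Theorem 11 gives the upper bound.

Among the assignments with exactly $k$ zeros, each monotone clause on $k$ variables rejects exactly one. Hence $C$ realizes every labelling of these assignments, and $\mathrm{Ldim}(C)\ge\binom nk$. Moreover, $C$ contains the zero function and all singletons, so $\mathrm{etdim}(C)=2^n$. The lower bound follows from Theorems 1 and 3 and Lemma 2. □

For this class both $\log\|C\|$ and $\mathrm{Ldim}(C)$ are $\Theta(n^k)$. At $d=n^{k-1}$, with $k\ge2$, the product of $d$ with either of them has order $n^{2k-1}$. The true worst case has order $n^k$.

### 6.2 Unions of affine subspaces

Consider DNF formulas in which parities of variables may be used as literals. Those with at most $m$ terms represent the unions of at most $m$ affine subspaces of $\{0,1\}^n$ over the two-element field.

**Theorem 13** *Let $C$ be the class of unions of at most $m$ affine subspaces. For any protocol $P$,*
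$$\mathrm{LC}(C,P)=O\big(\mathrm{AIdim}(C,P)\,mn\log(2m)\big).$$

**Proof** By Theorem 7 it suffices to bound $\mathrm{gc}(C)$. For each member of $C$, fix a representation $A_1\cup\dots\cup A_m$ in which each $A_i$ is an affine subspace or is empty. The learner maintains sets $A_i'\subseteq A_i$ of the same kind, initially empty, and guesses their union. This guess belongs to $C$.

A counterexample $x$ is necessarily positive and lies in no $A_i'$. With $\lceil\log m\rceil$ yes/no questions the learner finds the first $i$ with $x\in A_i$. It then replaces $A_i'$ by the affine hull of $A_i'\cup\{x\}$. Each $A_i'$ grows at most $n+1$ times, so
$$\mathrm{gc}(C)\le1+m(n+1)(1+\lceil\log m\rceil).\qquad\square$$

For $m\le2^{\lfloor n/2\rfloor}$ this class has $\log\|C\|=\Omega(mn^2)$. To see this, fix $m$ different values of the first $\lfloor n/2\rfloor$ variables, and for each of them choose any of the $2^{\Omega(n^2)}$ subspaces in the remaining variables. So, for $m$ polynomial in $n$, Theorem 13 improves (1) by a factor $\Omega(n/\log n)$ under every protocol.
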